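\documentclass{elsart}

\usepackage{amsfonts,amssymb,amsmath}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\rr{\mathbf{r}}
\def\W{\mathbf{W}}
\def\DD{\mathbf{D}}
\def\M{\mathbf{M}}
\def\eps{\varepsilon}
\def\Vol{{\mathtt{Vol}}}
\def\err{{\mathtt{err}}}
\def\tr{\mathtt{tr}\,}
\def\cP{\mathcal{P}}
\def\cG{\mathcal{G}}

\begin{document}

\begin{frontmatter}
\title{Gaps in modularity spectra and the number of clusters:\\
a threshold at $\eps=\theta^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $k-1$ eigenvalues of the normalized modularity matrix of a
connected edge-weighted graph are at least $\theta$ in absolute value and the
others are at most $\eps$, where $0<\eps<\theta<1$ are fixed. We ask how many
clusters are needed to reduce the inner variance of the spectral vertex
representatives to a fixed fraction of the total. If $\eps\ge\theta^2$, this
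number can be exponential in $k$. If $\eps<\theta^2$, it is polynomial in $k$
for every such graph. The degree of the polynomial has to grow with the
accuracy, however wide the gap is. For small $\alpha\ge3\eps$ and large $k$,
a block approximation with error $\alpha$ in spectral norm takes
$k^{\Theta(1/\alpha^2)}$ clusters in the worst case, with constants depending
only on $\theta$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{intro}

This paper examines how much cluster structure is forced by a gap in the
normalized modularity spectrum. Let $k-1$ \textit{structural} eigenvalues be at
least $\theta$ in absolute value, and let the others be at most $\eps$.
Bolla~\cite[Section~3]{Bol} proved, under balancing conditions, that the $k$
clusters of the optimal $k$-means partition form
$O(\sqrt{k}\,s+\eps)$-volume regular pairs, where $s^2$ is the $k$-variance of
the vertex representatives. She also discussed estimating $s$ by the gap
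$\theta-\eps$. Such an estimate would support the view, put forward
in~\cite{Beyond,Bol}, that structural eigenvalues indicate $k$ clusters. We
show how far one can go in this direction, even if more than $k$ clusters are
allowed.

In Theorem~\ref{lower} we give the lower bounds. If $\eps\ge\theta^2$, then
$s^2$ can be almost the whole variance, and exponentially many clusters can be
necessary to remove a constant fraction of it. Further, for any
$0<\eps<\theta<1$ and any fixed power of $k$, there are graphs in which that
many clusters leave a constant fraction of the variance.

In Theorem~\ref{upper}, our main result, we prove that the exponential lower
bound stops exactly at $\eps=\theta^2$. For fixed $\eps<\theta^2$, a partition
into $k^{O(1/\eta^2)}$ clusters leaves at most the fraction $\eta$ of the
variance, simultaneously in all directions of the structural eigen-subspace.
Nothing is assumed about the degrees or the cuts of the graph. As far as we
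know, the earlier bounds that apply at this generality and to arbitrary accuracy
are exponential in $k$; see Section~\ref{pre}. In Theorem~\ref{sharp} we find
the order of the exponent for block approximation with a small error
$\alpha\ge3\eps$. For the normalized Laplacian, the threshold is the ratio 2
between consecutive eigenvalues (Corollary~\ref{lap}).

\section{Preliminaries}
\label{pre}

Let $G=(V,\W)$ be a connected edge-weighted graph. The matrix $\W=(w_{xy})$ is
symmetric and non-negative, its diagonal is zero, and its entries sum to 1. Put
$d_x=\sum_yw_{xy}$, $\Vol(X)=\sum_{x\in X}d_x$ and
$w(X,Y)=\sum_{x\in X,y\in Y}w_{xy}$, and let $\DD$ be the diagonal matrix of the
degrees $d_x$. The \textit{normalized modularity matrix} is
$\M_D=\DD^{-1/2}\W\DD^{-1/2}-\sqrt{\mathbf d}\sqrt{\mathbf d}^{\,T}$. We list its
eigenvalues as $|\mu_1|\ge|\mu_2|\ge\dots$, with orthonormal eigenvectors
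$\mathbf u_1,\mathbf u_2,\dots$. For $k\ge2$ and $0<\eps<\theta<1$, let
$\cG_k(\theta,\eps)$ be the class of graphs with
$$
 |\mu_{k-1}|\ge\theta>\eps\ge|\mu_k| .
$$

We work with functions from $V$ to Euclidean spaces. For their values we write
$a\cdot b$ and $|a|$, while
$\langle f,g\rangle=\sum_xd_x\,f(x)\cdot g(x)$ and
$\|f\|^2=\langle f,f\rangle$. Operators act coordinatewise, and their norm is
the operator norm. The stochastic matrix $T=\DD^{-1}\W$ is self-adjoint and has
norm 1. It has the orthonormal eigenfunctions $\psi_0=\1$ and
$\psi_i=\DD^{-1/2}\mathbf u_i$ with eigenvalues 1 and $\mu_i$
$(1\le i\le k-1)$, and the rest of its spectrum lies in $[-\eps,\eps]$. Let
$\Pi$ be the orthogonal projection onto the span of $\psi_0,\dots,\psi_{k-1}$.
For every $h$ and $t\ge1$,
\begin{equation}\label{gap}
 \|T^th\|\ge\theta^t\|\Pi h\|,\qquad \|T^t(I-\Pi)h\|\le\eps^t\|h\| .
\end{equation}
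A kernel $K:V\times V\to\R$ represents the operator
$f\mapsto\sum_yK(\cdot,y)f(y)d_y$, and we put
$\|K\|_2^2=\sum_{x,y}d_xd_yK(x,y)^2$. If the operator has rank at most $k$ and
norm at most 1, then $\|K\|_2\le\sqrt k$.

The \textit{representative} of the vertex $x$ is
$\rr_x=(\psi_1(x),\dots,\psi_{k-1}(x))$. The total variance of the
representatives is $k-1$. For a partition $\cP=(V_1,\dots,V_N)$ of $V$, let $P$
be the orthogonal projection onto the functions that are constant on the
clusters. We measure the quality of $\cP$ in three ways.

\begin{itemize}
\item[(a)] The \textit{inner variance} is
$$
 S^2(\cP)=\sum_{a=1}^N\sum_{x\in V_a}d_x|\rr_x-\mathbf c_a|^2
 =\sum_{i=1}^{k-1}\|\psi_i-P\psi_i\|^2 ,
$$
where $\mathbf c_a$ is the weighted center of $V_a$. Its minimum over the
$k$-partitions is the $k$-variance $s^2$.

\item[(b)] The \textit{largest directional inner variance} is
$\sigma^2(\cP)=\|(I-P)\Pi\|^2$. Clearly, $S^2(\cP)\le(k-1)\sigma^2(\cP)$.

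\item[(c)] The \textit{error of the block approximation} is
$\err(\cP)=\|T-PTP\|$. With the densities
$\rho_{ab}=w(V_a,V_b)/(\Vol(V_a)\Vol(V_b))$, all $X,Y\subseteq V$ satisfy
\begin{equation}\label{cut}
 \Big|w(X,Y)-\sum_{a,b}\rho_{ab}\Vol(X\cap V_a)\Vol(Y\cap V_b)\Big|
 \le\err(\cP)\sqrt{\Vol(X)\Vol(Y)} ,
\end{equation}
because the left side is $|\langle\1_X,(T-PTP)\1_Y\rangle|$. Taking
$X\subseteq V_a$ and $Y\subseteq V_b$ shows that all cluster pairs are
$\err(\cP)$-volume regular in the sense of~\cite{Bol}, where regularity is
likewise derived from an approximation in spectral norm.
\end{itemize}

These quantities are related by
\begin{equation}\label{compare}
 \frac{\theta^2S^2(\cP)}{k-1}\le\err^2(\cP)
 \le2\|(I-P)T\Pi\|^2+2\eps^2\le2\sigma^2(\cP)+2\eps^2 .
\end{equation}
To see this, put $Q=I-P$. The two terms of $T-PTP=QT+PTQ$ have orthogonal
ranges, so $\|QT\|^2\le\err^2(\cP)\le2\|QT\|^2$. Moreover,
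$\theta\|Q\Pi\|\le\|QT\Pi\|\le\|Q\Pi\|$ and
$\|QT\Pi\|^2\le\|QT\|^2=\|QT^2Q\|\le\|QT\Pi\|^2+\eps^2$.

Our lower bounds concern (a)--(c), and not the regularity constant of a single
pair. That constant never exceeds $w(V_a,V_b)/\sqrt{\Vol(V_a)\Vol(V_b)}$, so it
is automatically small if the edges are spread evenly among many clusters.

We recall the closest earlier results. Let
$0=\lambda_0<\lambda_1\le\lambda_2\le\dots$ be the normalized Laplacian
eigenvalues. For the representatives built from the bottom Laplacian
eigenvectors, Bolla and Tusn\'ady~\cite{BT} proved that the 2-variance is at
most $\lambda_1/\lambda_2$; see~\cite{Beyond} for its application to volume
regularity. An extension stated in~\cite{Carpet} bounds the inner variance by
$(\lambda_1+\dots+\lambda_{k-1})/\lambda_k$, using $2^{k-1}$ clusters. Kwok et
al.~\cite{KLLOT} approximate a single eigenfunction by a function with $O(k)$
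steps. The structure theorems of~\cite{PSZ,MS} use only $k$ clusters, but they
need a $k$-partition whose conductances are small compared to $\lambda_k$.

As for block approximation, Oveis Gharan and Trevisan~\cite{OT} extended the
weak regularity lemma of Frieze and Kannan~\cite{FK} to graphs with at most $k$
eigenvalues above $\alpha/2$ in absolute value. They obtain error $\alpha$ in
cut norm with $O(k/\alpha^2)$ cut matrices, which generate a partition into
$2^{O(k/\alpha^2)}$ clusters. Their result needs no gap. Without a gap, however,
no polynomial bound is possible (Remark~\ref{cuberem}).

\section{Spectral gaps that require many clusters}
\label{examples}

\begin{thm}\label{lower}
Let $0<\eps<\theta<1$. In each of the following cases, $\cG_k(\theta,\eps)$
contains arbitrarily large graphs, with all degrees equal, that have the stated
property.
\begin{itemize}
\item[(i)] Let $\eps\ge\theta^2$ and $k\ge2$. Every partition $\cP$ into $N$
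clusters has
$$S^2(\cP)\ge k-1-2\ln N .$$
\item[(ii)] Let $m\ge1$ be an integer and $k\ge(16m+16)^3$. Every partition
$\cP$ into at most $k^{m/3}$ clusters has
$$S^2(\cP)\ge\frac{(1-\sqrt\theta)^2}{16m}\,(k-1) .$$
\item[(iii)] Let $0<\theta^2-\eps\le\theta^2(1-\theta)^2/2$. For infinitely many
$k$, every partition $\cP$ into at most
$k^{\theta(1-\theta)/(12(\theta^2-\eps))}$ clusters has $S^2(\cP)\ge(k-1)/8$.
\end{itemize}
\end{thm}

By~(\ref{compare}), each part also bounds $\err(\cP)$ from below. Part (ii) with
$m=3$ gives $s^2=\Omega(k)$ for every fixed $\theta<1$, however small $\eps$ is.

The graph in (i) is the noisy hypercube, a standard extremal example in spectral
partitioning (see, e.g.,~\cite{LOT}), and the estimate for it is the usual
entropy bound. The graph in (ii) is an instance of the mixed membership model
of~\cite{ABFX}, in which each vertex has one strong and $m$ weak memberships.
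For (ii) and (iii) we need a counting lemma. Write $[q]=\{1,\dots,q\}$.

\begin{lem}\label{count}
Suppose that each vertex $x$ carries symbols $x_1,\dots,x_m\in[q]$, which are
independent and uniform when $x$ is drawn with probability $d_x$, and a set
$L(x)\subseteq[q]$ of size at most $m+1$. Suppose that for some $b>0$,
$$
 |\rr_x-\rr_y|^2\ge b\cdot\#\{j\in[m]:x_j\notin L(y)\}\qquad(x,y\in V).
$$
Then $S^2(\cP)\ge bm/16$ for every partition $\cP$ into at most
$\frac12(q/(4m+4))^{m/2}$ clusters.
\end{lem}

\begin{pf}
We may assume $q>4m+4$. Call $x\in V_a$ central if
$|\rr_x-\mathbf c_a|^2\le bm/8$. Fix a central $y\in V_a$, if there is one.
Every central $x\in V_a$ has $|\rr_x-\rr_y|^2\le bm/2$, so $x_j\in L(y)$ for at
least $m/2$ indices $j$. Hence the central vertices of $V_a$ have volume at most
$2^m((m+1)/q)^{m/2}$. Summing over the clusters, the non-central vertices have
volume at least $1/2$, and they contribute at least $bm/16$ to $S^2(\cP)$. \qed
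\end{pf}

\begin{pf}(Theorem~\ref{lower}).
In each case we define a symmetric stochastic matrix $T_0$ on a set $V_0$. It
has the simple eigenvalue 1, exactly $k-1$ eigenvalues in $[\theta,1)$, and all
its other eigenvalues lie in $[0,\eps]$. To remove the loops, take
$V=V_0\times[n]$ with any $n\ge1+1/\eps$, and put
$$
 T=T_0\otimes\frac{\1\1^T-I}{n-1},\qquad \W=T/|V| .
$$
The new eigenvalues have absolute value at most $1/(n-1)\le\eps$. So the graph
is connected, has equal degrees, and belongs to $\cG_k(\theta,\eps)$. The
representative of a vertex depends only on its $V_0$-coordinate, which is
uniformly distributed. We describe the representatives up to an isometry. The
partitions below are arbitrary partitions of $V$.

(i) Let $V_0=\{-1,1\}^{k-1}$ and $T_0(x,y)=\prod_i\frac12(1+\theta x_iy_i)$. The
function $\prod_{i\in J}x_i$ has eigenvalue $\theta^{|J|}$. Thus the spectrum is
as required, and $\rr_x=x$. For a cluster of volume $p$ and center $\mathbf c$,
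Jensen's inequality gives
$$
 p\,e^{|\mathbf c|^2}\le\E\,e^{\mathbf c\cdot x}
 =\prod_i\cosh c_i\le e^{|\mathbf c|^2/2},
$$
that is, $|\mathbf c|^2\le2\ln(1/p)$. Therefore
$$
 k-1-S^2(\cP)=\sum_a\Vol(V_a)|\mathbf c_a|^2
 \le2\sum_a\Vol(V_a)\ln\frac1{\Vol(V_a)}\le2\ln N .
$$

(ii) Let $q=k$, and let $V_0$ consist of the sequences
$x=(x_0,\dots,x_m)\in[q]^{m+1}$. Put $\gamma=1-\sqrt\theta$, $p_0=1-\gamma$ and
$p_1=\dots=p_m=\gamma/m$. With the standard basis $e_1,\dots,e_q$ of $\R^q$,
define
$$
 \pi_x=\sum_{j=0}^mp_je_{x_j},\qquad T_0(x,y)=q^{-m}\,\pi_x\cdot\pi_y .
$$
The probability vector $\pi_x$ has mean $\1/q$, so $T_0$ is stochastic. Its
covariance matrix is $\beta/q$ times the projection onto $\1^\perp$, where
$\beta=\sum_jp_j^2\in[\theta,1)$. Hence the vectors
$\rr_x=\sqrt{q/\beta}\,(\pi_x-\1/q)$ have mean zero and identity covariance in
$\1^\perp$, and
$$
 |V_0|\,T_0(x,y)=1+\beta\,\rr_x\cdot\rr_y .
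$$
So the non-zero eigenvalues are 1 and, with multiplicity $k-1$, $\beta$. The
vectors $\rr_x$ are the representatives.

Let $L(y)=\{y_0,\dots,y_m\}$. A symbol outside $L(y)$ that occurs $i$ times
among $x_1,\dots,x_m$ contributes at least $(i\gamma/m)^2\ge i\gamma^2/m^2$ to
$|\pi_x-\pi_y|^2$. Thus Lemma~\ref{count} applies with $b=k\gamma^2/m^2$. The
assumption on $k$ ensures that $k^{m/3}\le\frac12(k/(4m+4))^{m/2}$.

(iii) Put $\Delta=\theta^2-\eps$ and
$m=\lfloor\theta(1-\theta)/(2\Delta)\rfloor$. By the assumption on $\Delta$,
$$
 m\ge\frac{\theta(1-\theta)}{4\Delta}\ge\frac1{2\theta(1-\theta)}\ge2 .
$$
Let $V_0=[q]^m$ and $k=m(q-1)+1$. Let $\xi$ be a random variable with values in
$\{\lfloor\theta m\rfloor,\lceil\theta m\rceil\}$ and mean $\theta m$. One step
of $T_0$ keeps a uniformly chosen set of $\xi$ coordinates and resamples the
others independently and uniformly.

A product of mean zero functions of the coordinates $x_j$, $j\in J$, is an
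eigenfunction, and its eigenvalue is the probability that all of $J$ is kept.
For $|J|=1$ this probability is $\theta$. Since $\xi$ has variance at most
$1/4$, for $|J|\ge2$ it is at most
$$
 \frac{\E\,\xi(\xi-1)}{m(m-1)}
 \le\theta^2-\frac{\theta(1-\theta)m-1/4}{m(m-1)}
 \le\theta^2-\frac{\theta(1-\theta)}{2m}\le\eps .
$$
The representatives are $\rr_x=\sqrt q\,(e_{x_j}-\1/q)_{j=1}^m$, so
$|\rr_x-\rr_y|^2=2q\cdot\#\{j:x_j\ne y_j\}$. Lemma~\ref{count} applies with
$L(y)=\{y_1,\dots,y_m\}$ and $b=2q$. For all large $q$ it covers the partitions
into at most $k^{m/3}$ clusters, and gives $S^2(\cP)\ge qm/8\ge(k-1)/8$. \qed
\end{pf}

\begin{rem}\label{cuberem}
In (i), the obstruction is visible on a single cut. Some $i$ has
$\|P\psi_i\|^2\le2\ln N/(k-1)$. For $X=Y=\{x:x_i=1\}$, the left side
of~(\ref{cut}) is then at least $\frac14(\theta-2\ln N/(k-1))$. Note also that
the same graph in dimension $m$ has only $O(m^2)$ eigenvalues above $\theta^3$
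in absolute value, yet it needs $e^{\Omega(m)}$ clusters. So in the next section
it is essential that the gap contains no eigenvalues. A bound on the number of
eigenvalues above $\eps$ would not suffice.
\end{rem}

\section{Polynomially many clusters below the threshold}
\label{poly}

Throughout this section, $G\in\cG_k(\theta,\eps)$ with $\eps<\theta^2$, and
$$
 \delta=\frac{\theta^2-\eps}{1000} .
$$
We make no attempt to optimize the numerical constants.

\begin{thm}\label{upper}
Let $0<\eps<\theta^2<1$, $0<\eta<1$ and $k\ge2$. Every
$G\in\cG_k(\theta,\eps)$ has a partition $\cP$ into at most
$k^{\delta^{-44}\eta^{-2}}$ clusters with $\sigma^2(\cP)\le\eta$. In particular,
$$
 S^2(\cP)\le\eta\,(k-1)\qquad\textrm{and}\qquad\err^2(\cP)\le2(\eps^2+\eta).
$$
\end{thm}

The idea is as follows. After a suitable clustering with polynomially many
clusters, the residual vectors are nearly orthogonal for all but a polynomially
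small fraction of the vertex pairs. We show that a function with this property
has only a small structural component. Indeed, its tensor square has the same
property in a stronger form, while squaring reduces the correlation along the
edges only from $\theta$ to $\theta^2$. This still exceeds $\eps$, so a few steps
of the random walk bring the correlation back to nearly $\theta$. Repeating this
leads to a function that is too spread out to have a large projection onto $k$
dimensions.

For a vector valued function $h$, put $h^{[2]}(x)=h(x)\otimes h(x)/|h(x)|$, with
value 0 where $h(x)=0$. Then $|h^{[2]}(x)|=|h(x)|$. Normalized tensor squares,
and the passage from correlation along edges to correlation of random pairs, are
known tools in the rounding of semidefinite programs; see Barak, Raghavendra and
Steurer~\cite{BRS}. Here the gap allows us to iterate them.

\begin{lem}\label{square}
If $\|h\|=1$, then $\|Th^{[2]}\|\ge\|Th\|^2$.
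\end{lem}

\begin{pf}
Assume $Th\ne0$ and put $g=Th/\|Th\|$. Summing over the pairs with $g(x)\ne0$
and $h(y)\ne0$, the Cauchy--Schwarz inequality gives
$$
\begin{aligned}
 \|Th\|^2=\Big(\sum w_{xy}\,g(x)\cdot h(y)\Big)^2
 &\le\sum w_{xy}\frac{(g(x)\cdot h(y))^2}{|g(x)||h(y)|}\;
      \sum w_{xy}|g(x)||h(y)|\\
 &=\langle g^{[2]},Th^{[2]}\rangle\,\langle|g|,T|h|\rangle\le\|Th^{[2]}\| .
\end{aligned}
$$
\qed
\end{pf}

\begin{defn}
A vector valued function $h$ is $(\tau,\omega)$-spread if there are a function
$u\ge0$ and a kernel $E\ge0$ with $\|u\|^2\le\tau$ and $\|E\|_2\le\omega$ such
that
$$
 |h(x)\cdot h(y)|\le u(x)u(y)+E(x,y)\qquad(x,y\in V).
$$
\end{defn}

If $h$ is $(\tau,\omega)$-spread, then so is $Th$. Indeed, $T$ has non-negative
entries and norm 1, so we may replace $u$ and $E$ by $Tu$ and $(T\otimes T)E$.
Further, if $K$ is the kernel of $\Pi$, then
\begin{equation}\label{rank}
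 \|\Pi h\|^2=\sum_{x,y}d_xd_yK(x,y)\,h(x)\cdot h(y)\le\sqrt k\,(\tau+\omega).
\end{equation}

In the next two lemmas, $t$ is the least positive integer with
$(\eps/\theta)^t\le\delta^2$. Since
$\theta^{t-1}\ge(\eps/\theta)^{t-1}>\delta^2$ and $\theta\ge\delta$, we have
\begin{equation}\label{t}
 (\eps/\theta)^t\le\delta^2\qquad\textrm{and}\qquad\theta^t\ge\delta^3 .
\end{equation}

\begin{lem}\label{key}
If $\|h\|\le1$ and $h$ is $(\delta^{20},(\delta/k)^{12})$-spread, then
$\|\Pi h\|<\delta$.
\end{lem}

\begin{pf}
Call $h$ admissible if $\|h\|\le1$ and $\|\Pi h\|\ge\delta$. From an admissible
$(\tau,\omega)$-spread function $h$ with $0<\tau\le\delta^{20}$, we construct an
admissible $(\delta\tau,\delta^{-9}\omega)$-spread function $h'$.

By~(\ref{gap}) and~(\ref{t}), $\|T^th\|\ge\theta^t\delta\ge\delta^4$. Hence
$g=T^th/\|T^th\|$ is $(\tau_1,\omega_1)$-spread with $\tau_1=\delta^{-8}\tau$
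and $\omega_1=\delta^{-8}\omega$. Let $u$ and $E$ witness this. Also
$\|(I-\Pi)g\|\le\eps^t/(\theta^t\delta)\le\delta$, and so
$$
 \|Tg\|^2\ge\theta^2(1-\delta^2)\ge\theta^2-\delta .
$$
Put
$$
 B=\{x:u(x)\le\delta^{-1}\sqrt{\tau_1}\,|g(x)|\},\qquad h'=g^{[2]}\1_B .
$$
Outside $B$ we have $|g|<\delta u/\sqrt{\tau_1}$, so
$\|g^{[2]}-h'\|\le\delta$. Clearly $\|h'\|\le1$, and by~(\ref{gap}) and
Lemma~\ref{square},
$$
 \|\Pi h'\|\ge\|Th'\|-\eps\ge\|Tg^{[2]}\|-\delta-\eps
 \ge\theta^2-\eps-2\delta\ge\delta .
$$
Thus $h'$ is admissible.

Let $h'(x)$ and $h'(y)$ be non-zero, and put $\Gamma=|g(x)\cdot g(y)|$. Then
$$
 0\le h'(x)\cdot h'(y)=\frac{\Gamma^2}{|g(x)||g(y)|}\le\Gamma .
$$
If $\Gamma\le2u(x)u(y)$, the fraction is at most $4\delta^{-2}\tau_1u(x)u(y)$,
because $x,y\in B$. Otherwise $\Gamma\le2E(x,y)$. Hence $h'$ is
$(4\delta^{-2}\tau_1^2,2\omega_1)$-spread. Here
$4\delta^{-2}\tau_1^2=4\delta^{-18}\tau^2\le\delta\tau$ and
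$2\omega_1\le\delta^{-9}\omega$, as required.

Now suppose that the function in the lemma is admissible. Apply the construction
$j$ times, where $j$ is the least integer with $\delta^j\le1/k$. Since
$\delta^{-j}\le k/\delta$, the result is admissible and
$(\delta^{20}/k,(\delta/k)^3)$-spread. Then~(\ref{rank}) gives
$\delta^2\le2\delta^3$, a contradiction. \qed
\end{pf}

Next we cluster the values of one structural function. Directions are clustered
by $k$-means with an entropy penalty, which is the objective of
entropy-constrained vector quantization~\cite{CLG}. Lengths are treated by a
separate argument, similar in spirit to the step approximation of~\cite{KLLOT}.

\begin{lem}\label{one}
Let $f$ be a vector valued function with $\Pi f=f$ and $\|f\|=1$. There is a
partition into at most $N_1=(k/\delta)^{2000\delta^{-40}+10}$ clusters with
$\|f-Pf\|^2\le1/2$.
\end{lem}

\begin{pf}
\textit{Directions.} On the support of $f$, consider the probability measure
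$\nu(x)=d_x|f(x)|^2$ and the unit vectors $\varphi=f/|f|$. Put
$\Lambda=100\,\delta^{-40}\ln(k/\delta)$. For a partition of the support into
cells, let $c(x)$ be the $\nu$-mean of $\varphi$ on the cell of $x$, and let
$H=-\sum_C\nu(C)\ln\nu(C)$ be the entropy of the cells. Choose the partition that
minimizes
$$
 \E_\nu|\varphi-c|^2+H/\Lambda ,
$$
and put $R=\varphi-c$. Then $|c|\le1$ and $|R|\le2$. Comparison with the one-cell
partition gives $\E_\nu|R|^2\le1$ and $H\le\Lambda$.

Let $v$ be a unit vector and $a>0$, and suppose that
$B=\{x:R(x)\cdot v\ge a\}$ has measure $p>0$. Split every cell by $B$. The
entropy grows by at most $-p\ln p-(1-p)\ln(1-p)\le p\ln(e/p)$. The function
$c+av\1_B$ is constant on the new cells, and
$\E_\nu|R-av\1_B|^2\le\E_\nu|R|^2-a^2p$. By minimality,
$a^2p\le p\ln(e/p)/\Lambda$, that is,
\begin{equation}\label{tail}
 \nu\{x:R(x)\cdot v\ge a\}\le e^{1-\Lambda a^2} .
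\end{equation}
Let $h=|f|R$, extended by zero to $V$. Put $u=\delta^{10}|f|$. Put
$E(x,y)=4|f(x)||f(y)|$ if $x,y$ are in the support and
$|R(x)\cdot R(y)|>\delta^{20}$, and $E(x,y)=0$ otherwise. Then
$|h(x)\cdot h(y)|\le u(x)u(y)+E(x,y)$. For each $y$ with $R(y)\ne0$,
apply~(\ref{tail}) with $v=\pm R(y)/|R(y)|$ and $a=\delta^{20}/2$. This gives
$$
 \|E\|_2^2\le32\,e^{1-\Lambda\delta^{40}/4}=32e\,(\delta/k)^{25}
 \le(\delta/k)^{24} .
$$
So Lemma~\ref{key} applies to $h$. As $R$ has mean zero on each cell,
\begin{equation}\label{dir}
 \|h\|^2=\E_\nu\,R\cdot\varphi=\langle h,f\rangle=\langle\Pi h,f\rangle<\delta .
\end{equation}
Call a cell large if its measure is at least $e^{-20\Lambda}$. There are at most
$e^{20\Lambda}$ large cells. Since $H\le\Lambda$, the other cells have total
measure at most $1/20$.

\textit{Lengths.} Write $f=T^tg$ with $\Pi g=g$. Then
$\|g\|\le\theta^{-t}\le\delta^{-3}$. For an integer $i$, let $f_i$ be $f$ times
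the indicator of the level $\{2^i\le|f|<2^{i+1}\}$. Define $g_j$ in the same way
from the levels of $|g|$. Call the $i$th level of $f$ light if
$\|f_i\|^2\le\delta^9/k$, and heavy otherwise. There are at most $k\delta^{-9}$
heavy levels. The total $\nu$-measure of the light levels is
\begin{equation}\label{light}
 \sum_{i\ \mathrm{light}}\|f_i\|^2
 =\sum_{i\ \mathrm{light}}\sum_j\langle f_i,T^tg_j\rangle .
\end{equation}
Let $M=\lceil7\log_2(1/\delta)\rceil$. Since $\delta\le10^{-3}$, we have
$2M+1\le1/\delta$.

If $x$ and $y$ lie in levels of $f$ and $g$ with $|i-j|>M$, then
$|f(x)||g(y)|\le2^{-M}(|f(x)|^2+|g(y)|^2)$. Both margins of the measure
$d_xT^t(x,y)$ equal $\mathbf d$. So the terms of~(\ref{light}) with $|i-j|>M$
contribute at most $\delta^7(1+\delta^{-6})\le2\delta$.

In the remaining terms, write $T^t=T^t(I-\Pi)+T^t\Pi$. The first part
contributes at most
$$
 \eps^t\sum_{|i-j|\le M}\|f_i\|\|g_j\|\le(2M+1)\eps^t\theta^{-t}\le\delta .
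$$
The kernel of $T^t\Pi$ has norm at most $\sqrt k$, and the kernels
$f_i(x)\cdot g_j(y)$ have disjoint supports. So the second part contributes at
most
$$
 \sqrt k\,\Big(\sum_{i\ \mathrm{light},\ |i-j|\le M}\|f_i\|^2\|g_j\|^2\Big)^{1/2}
 \le\big((2M+1)\,\delta^9\,\delta^{-6}\big)^{1/2}\le\delta .
$$
Altogether, the light levels have measure at most $4\delta$.

\textit{The partition.} Take as clusters the non-empty intersections of a large
cell with a heavy level, together with the set $V'$ of all remaining vertices.
Their number is at most $e^{20\Lambda}k\delta^{-9}+1\le N_1$. Define a step
function by $\tilde f=\frac43\,2^ic$ on the clusters in the $i$th level, and
$\tilde f=0$ on $V'$. Outside $V'$ we have $|f-\tilde f|\le|h|+|f|/3$.
By~(\ref{dir}),
$$
 \|f-Pf\|\le\|f-\tilde f\|
 \le\sqrt\delta+\frac13+\sqrt{\frac1{20}+4\delta}<\frac1{\sqrt2} .
$$
\qed
\end{pf}

To control all directions at once, we first assign the vertices to centers at
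random. The randomness is then removed by the standard extreme point argument
behind the Shapley--Folkman lemma (see~\cite{Starr}).

\begin{lem}\label{round}
Let $F:V\to\R^k$, let $Z\subset\R^k$ be finite, and for each vertex $x$ let
$z_x$ be a random element of $Z$. Put
$$
 \Sigma=\sum_xd_x\,\E\,(F(x)-z_x)(F(x)-z_x)^T .
$$
There is a partition into at most $|Z|+k^2$ clusters such that
$\|(I-P)(v\cdot F)\|^2\le v^T\Sigma v$ for all $v\in\R^k$.
\end{lem}

\begin{pf}
Consider the non-negative arrays $(p_{xz})_{x\in V,z\in Z}$ with row sums 1 and
$$
 \sum_{x,z}d_xp_{xz}(F(x)-z)(F(x)-z)^T=\Sigma .
$$
They form a non-empty polytope, cut out of the non-negative orthant by at most
$|V|+k^2$ equations. An extreme point has at most $|V|+k^2$ non-zero entries.
Hence all but at most $k^2$ of its rows have a single non-zero entry. Make
singletons of the exceptional vertices, and group the others according to the
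point $z$ selected by their row. Consider the step function that equals
$v\cdot F$ on the singletons and $v\cdot z$ on the group of $z$. Its squared
distance from $v\cdot F$ is at most $v^T\Sigma v$. \qed
\end{pf}

\begin{lem}\label{coarse}
There is a partition $\cP_0$ into at most $k^{\delta^{-43}}$ clusters with
$\sigma^2(\cP_0)\le1/2$.
\end{lem}

\begin{pf}
Let $F=(\psi_0,\dots,\psi_{k-1})$, and for a partition $\cP$ put
$$
 \Sigma_\cP=\sum_xd_x(F(x)-PF(x))(F(x)-PF(x))^T .
$$
Let $A$ be positive semidefinite with trace 1. Then $f=A^{1/2}F$ satisfies the
assumptions of Lemma~\ref{one}, and $\|f-Pf\|^2=\tr A\Sigma_\cP$. So for every
such $A$, some partition into at most $N_1$ clusters has
$\tr A\Sigma_\cP\le1/2$. By the minimax theorem, a convex combination $\Sigma$ of
the matrices $\Sigma_\cP$ of partitions into at most $N_1$ clusters has all its
eigenvalues at most $1/2$. By Carath\'eodory's theorem, $k^2+1$ partitions
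suffice in this combination.

Choose one of them at random according to the coefficients, and let $z_x=PF(x)$.
Lemma~\ref{round} yields a partition with $\sigma^2\le1/2$. The number of its
clusters is at most
$$
 (k^2+1)N_1+k^2\le(k/\delta)^{2000\delta^{-40}+12}
 \le(k/\delta)^{\delta^{-42}}\le k^{\delta^{-43}},
$$
where the last step uses $k/\delta\le k^{1/\delta}$. \qed
\end{pf}

Finally, we improve the accuracy by labeling each vertex with the clusters of
$\cP_0$ in which a few random walks from it end. This is a form of Maurey's
empirical method~\cite{Pisier}.

\begin{lem}\label{boost}
For all positive integers $j$ and $\ell$ there is a partition into at most
$k^{2\ell\delta^{-43}}$ clusters with
$\|(I-P)T^j\Pi\|^2\le\eps^{2j}+2/\ell$.
\end{lem}

\begin{pf}
Let $P_0$ be the projection belonging to $\cP_0$, and let $U$ be the range of
$\Pi$. By Lemma~\ref{coarse}, $\langle f,P_0f\rangle\ge\|f\|^2/2$ for $f\in U$.
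So each $f\in U$ equals $\Pi P_0f'$ for a unique $f'\in U$, and
$\|f'\|\le2\|f\|$. The function $\hat f=P_0f'$ is constant on the clusters of
$\cP_0$ and depends linearly on $f$. It satisfies
$$
 \Pi\hat f=f,\qquad\|\hat f\|^2=\langle f',f\rangle\le2\|f\|^2,\qquad
 \|\hat f-f\|^2=\|\hat f\|^2-\|f\|^2\le\|f\|^2 .
$$
Put $F=(T^j\psi_i)_{i=0}^{k-1}$ and $\hat F=(\hat\psi_i)_{i=0}^{k-1}$. For a
vertex $x$, draw $y_1,\dots,y_\ell$ independently from $T^j(x,\cdot)$, and let
$z_x=\frac1\ell\sum_{a=1}^\ell\hat F(y_a)$. All the $z_x$ take values in one set
of size at most $k^{\ell\delta^{-43}}$.

Let $v$ be a unit vector and $f=\sum_iv_i\psi_i$. Then $v\cdot z_x$ has mean
$T^j\hat f(x)$ and variance at most $T^j(\hat f^2)(x)/\ell$. Since
$\Pi(\hat f-f)=0$, we get from~(\ref{gap}) that
$$
 \sum_xd_x\,\E\,(v\cdot F(x)-v\cdot z_x)^2
 \le\|T^j(f-\hat f)\|^2+\frac{\|\hat f\|^2}\ell\le\eps^{2j}+\frac2\ell .
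$$
Lemma~\ref{round} gives the required partition, with at most
$k^{\ell\delta^{-43}}+k^2\le k^{2\ell\delta^{-43}}$ clusters. \qed
\end{pf}

\begin{pf}(Theorem~\ref{upper}).
Let $j$ be the least positive integer with $(\eps/\theta)^{2j}\le\eta/2$. As
$\theta>\eps/\theta$, we have $\theta^{2j}\ge\theta^2\eta/2$. Take
$\ell=\lceil8\theta^{-2}\eta^{-2}\rceil$. The partition of Lemma~\ref{boost}
satisfies
$$
 \sigma^2(\cP)\le\theta^{-2j}\|(I-P)T^j\Pi\|^2
 \le(\eps/\theta)^{2j}+\frac2{\ell\,\theta^{2j}}\le\eta .
$$
Since $2\ell\le18\,\theta^{-2}\eta^{-2}\le\delta^{-1}\eta^{-2}$, the number of
clusters is as stated. The last two inequalities of the theorem follow from (b)
of Section~\ref{pre} and~(\ref{compare}). \qed
\end{pf}

We now show that the examples of Theorem~\ref{lower}(ii) are extremal for block
approximation, up to a constant factor in the exponent. Let
$N_k(\theta,\eps,\alpha)$ be the least $N$ such that every
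$G\in\cG_k(\theta,\eps)$ has a partition $\cP$ into at most $N$ clusters with
$\err(\cP)\le\alpha$.

\begin{thm}\label{sharp}
For every $0<\theta<1$ there are positive constants $c,C,\alpha_0$ with the
following property. If $0<3\eps\le\alpha\le\alpha_0$, and $k$ is large enough in
terms of $\theta$ and $\alpha$, then
$$
 k^{c/\alpha^2}\le N_k(\theta,\eps,\alpha)\le k^{C/\alpha^2} .
$$
The upper bound holds for all $k\ge2$.
\end{thm}

\begin{pf}
Put $a=\theta^2(1-\sqrt\theta)^2/32$ and $\alpha_0=\min\{\sqrt a,\theta^2\}$.

For the lower bound, use Theorem~\ref{lower}(ii) with
$m=\lfloor a/\alpha^2\rfloor\ge a/(2\alpha^2)$. By~(\ref{compare}), every
partition into at most $k^{m/3}$ clusters has $\err^2(\cP)\ge2a/m>\alpha^2$. So
we may take $c=a/6$.

For the upper bound, note that $\eps\le\theta^2/3$, whence
$\delta\ge\theta^2/1500$. Use Lemma~\ref{boost} with $j=1$ and
$\ell=\lceil8/\alpha^2\rceil\le9/\alpha^2$. By~(\ref{compare}),
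$$
 \err^2(\cP)\le4\eps^2+\frac4\ell\le\frac49\alpha^2+\frac12\alpha^2<\alpha^2 .
$$
So we may take $C=18\,(1500/\theta^2)^{43}$. \qed
\end{pf}

\begin{cor}\label{lap}
Build the representatives from the normalized Laplacian eigenvectors belonging
to $\lambda_1,\dots,\lambda_{k-1}$. For every $\kappa>2$ there is a constant $C$
such that, for $0<\eta<1$ and $k\ge2$, every connected edge-weighted graph with
$\lambda_k\ge\kappa\lambda_{k-1}$ has a partition into at most $k^{C/\eta^2}$
clusters with $S^2(\cP)\le\eta(k-1)$. On the other hand, for every $k\ge3$ there
is a graph with $\lambda_k=2\lambda_{k-1}$ in which this takes at least
$e^{(1-\eta)(k-1)/2}$ clusters.
\end{cor}

\begin{pf}
The proof of Theorem~\ref{upper} does not use that the diagonal of $\W$ is zero.
So it applies to the self-adjoint stochastic matrix
$\exp(-(I-T)/\lambda_{k-1})$, which has the same eigenfunctions as $T$, with
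$\theta=e^{-1}$ and $\eps=e^{-\kappa}<\theta^2$. For the second statement, take
the graph of the cube $\{-1,1\}^{k-1}$. It has
$\lambda_1=\dots=\lambda_{k-1}=2/(k-1)$, $\lambda_k=4/(k-1)$ and $\rr_x=x$.
Hence the estimate in the proof of Theorem~\ref{lower}(i) applies. \qed
\end{pf}

\section{Summary}

For large $k$, a fixed gap after $k-1$ structural eigenvalues does not make the
$k$-variance small. What the gap does guarantee depends on the sign of
$\theta^2-\eps$. If it is positive, then polynomially many clusters capture the
structural eigen-subspace to any fixed accuracy. Otherwise, exponentially many
can be necessary. For small $\alpha\ge3\eps$ and large $k$, the exponent needed
for a block approximation with error $\alpha$ has order $\alpha^{-2}$.

Two rates remain undetermined. For the relative inner variance $\eta$, the best
exponent lies between orders $\eta^{-1}$ and $\eta^{-2}$ as $\eta\to0$. For fixed
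$\theta$ and $\eta<1/8$, it lies between orders $(\theta^2-\eps)^{-1}$ and
$(\theta^2-\eps)^{-44}$ as $\eps$ increases to $\theta^2$. Our upper bounds
assert the existence of the partitions, and we have not studied the cost of
finding them.

\begin{thebibliography}{99}

\bibitem{ABFX} E. M. Airoldi, D. M. Blei, S. E. Fienberg, E. P. Xing, Mixed
membership stochastic blockmodels, J. Mach. Learn. Res. 9 (2008) 1981--2014.

\bibitem{BRS} B. Barak, P. Raghavendra, D. Steurer, Rounding semidefinite
programming hierarchies via global correlation, Proc. FOCS 2011, 472--481.

\bibitem{Beyond} M. Bolla, Beyond the expanders, arXiv:1101.5926.

\bibitem{Bol} M. Bolla, Modularity spectra, eigen-subspaces, and structure of
weighted graphs, arXiv:1301.5254.

\bibitem{BT} M. Bolla, G. Tusn\'ady, Spectra and optimal partitions of weighted
graphs, Discrete Math. 128 (1994) 1--20.

\bibitem{Carpet} M. Bolla, V. Winstein, T. You, F. Seidl, F. Abdelkhalek,
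Regularity based spectral clustering and mapping the Fiedler-carpet,
arXiv:2112.10637.

\bibitem{CLG} P. A. Chou, T. Lookabaugh, R. M. Gray, Entropy-constrained vector
quantization, IEEE Trans. Acoust. Speech Signal Process. 37 (1989) 31--42.

\bibitem{FK} A. Frieze, R. Kannan, Quick approximation to matrices and
applications, Combinatorica 19 (1999) 175--220.

\bibitem{KLLOT} T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, L. Trevisan,
Improved Cheeger's inequality: analysis of spectral partitioning algorithms
through higher order spectral gap, Proc. STOC 2013.

\bibitem{LOT} J. R. Lee, S. Oveis Gharan, L. Trevisan, Multi-way spectral
partitioning and higher-order Cheeger inequalities, arXiv:1111.1055.

\bibitem{MS} P. Macgregor, H. Sun, A tighter analysis of spectral clustering, and
beyond, arXiv:2208.01724.

\bibitem{OT} S. Oveis Gharan, L. Trevisan, A new regularity lemma and faster
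approximation algorithms for low threshold rank graphs, arXiv:1212.1831.

\bibitem{PSZ} R. Peng, H. Sun, L. Zanetti, Partitioning well-clustered graphs:
spectral clustering works!, arXiv:1411.2021.

\bibitem{Pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B.
Maurey, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp. 5, \'Ecole
Polytechnique.

\bibitem{Starr} R. M. Starr, Quasi-equilibria in markets with non-convex
preferences, Econometrica 37 (1969) 25--38.

\end{thebibliography}

\end{document}
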